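# k-MLE, k-Bregman, k-VARs Match the Oracle: Optimality, Convergence, Initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-MLE algorithm clusters data by cyclic ascent of a classification likelihood. We compare it with the oracle, which is told the true cluster densities. For a fixed number of clusters of comparable size, we prove that whenever the oracle's error rate tends to zero, k-MLE makes asymptotically the same mistakes as the oracle. Earlier results match only the exponent of the error rate. One further weighted label step attains the Bayes error.

The result holds for the size-constrained global maximum, and for the algorithm after $O(\log N)$ iterations with random restarts. It covers log-concave k-Bregman, arbitrary Gaussian clusters, and k-VARs with stable, unit or explosive roots and any series length. The sample size $N$ need only exceed the dimension $q$ of the sufficient statistics by logarithmic factors. In general we use $e^{O(q)}\log N$ restarts. For long stationary series we give a polynomial-time initialisation. We also show that BIC overestimates the number of clusters, and give a consistent penalty.

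## I. Introduction

A clustering method is judged by how many data vectors it puts in the wrong group. The natural benchmark is the oracle, which knows the density of every cluster and gives each vector the label of largest likelihood. We show that a standard hard clustering method reaches this benchmark without knowing the densities.

*k-MLE.* Maximization of the classification likelihood goes back to [2]. Its cyclic ascent is called classification EM [3], hard EM or k-MLE [4]. Yue and Solo [1] studied it for general densities, obtained k-Bregman [5] as a special case, and derived k-VARs for vector autoregressions (VARs). Their theory concerns termination and local maxima, and leaves open whether the labels are accurate. There is reason for doubt. Hard labels bias the parameter estimates [6], and in the simulations of [1] k-VARs does better when the true labels are used to start it.

*Optimality.* Existing results identify the exponent of the error rate. For k-means this is done in [7]. Chen and Zhang [8] treat Gaussian clusters with unequal covariances, in bounded dimension and with all covariance eigenvalues comparable. Dreveton et al. [9] treat k-Bregman with independent coordinates, bounded curvature, and Chernoff information growing faster than the dimension. Davis, Díaz and Wang [10] need no conditioning assumption and only a nearly linear sample size, for two symmetric Gaussian clusters with a common covariance.

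An optimal exponent still allows the error rate to exceed the oracle's by an unbounded factor. Our main result, Theorem 10, removes this factor and shows that the two methods misclassify essentially the same vectors. It needs no bound on parameters or condition numbers, and no rate of separation. Unlike some of these works, we keep the number of clusters fixed.

*Time Series.* The guarantees for grouped panels in [11] and for mixtures of linear systems in [12] assume mixing. Under non-degeneracy conditions, [13] approximates the Bayes posterior to a given additive accuracy from polynomially many trajectories. Our result holds for every Gaussian VAR, even when a single series is too short to be fitted alone.

*Initialisation and Model Selection.* In [1] it is proposed to keep the best of many random starts and to choose the number of clusters by BIC. We justify the first proposal when each start pools several series. The second needs a larger penalty.

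*Tools.* Tail and anti-concentration bounds serve as axioms for clustering in [14], and anti-concentration replaces stability for unclustered regression in [15]. We follow both ideas. Our uniform bound for convex functions (Lemma 5) is a variant of the PAC-Bayesian smoothing argument, as used for example in [16].

Section II sets up the problem and Section III gives the general theory. Section IV treats k-VARs, with computation and model selection. Section V concludes. The longer proofs are in the appendix.

## II. k-MLE and the Oracle

### A. Background

Let $p(x;\theta)>0$, $\theta\in\Omega$, be densities with respect to a common measure, with laws $P_\theta$, and put $\ell_\theta=\ln p(\cdot;\theta)$. The data $x_1,\dots,x_N$ are independent. The vector $x_n$ has a deterministic true label $z_n\in\{1,\dots,K\}$ and parameter $\theta^*_{z_n}$. A subscript $k$ stands for $\theta_k^*$, as in $p_k,\ell_k,P_k,E_k$. We call $I_k=\{n:z_n=k\}$ a *class*, write $N_k=|I_k|$, and keep the word *cluster* for an estimated group.

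For a labelling $\tau\in\{1,\dots,K\}^N$ and $\Theta=(\theta_1,\dots,\theta_K)$, the classification log-likelihood and its value at the truth are

$$\mathcal L(\tau,\Theta)=\sum_n \ell_{\theta_{\tau_n}}(x_n),\qquad \mathcal L^*=\mathcal L(z,\Theta^*).\tag{1}$$

**Definition 1** (k-MLE algorithm). Given $\Theta^{(0)}$, iteration $i\ge1$ has two steps.

- *$\tau$-step:* $\tau^{(i)}$ maximizes $\mathcal L(\cdot,\Theta^{(i-1)})$.
- *$\Theta$-step:* $\Theta^{(i)}$ maximizes $\mathcal L(\tau^{(i)},\cdot)$.

Ties may be broken in any way. No stopping rule is imposed.

### B. Formulation

Write $\|f\|_\theta=(E_\theta f^2)^{1/2}$.

**Assumption 1.** The constants and all differences $\ell_\theta-\ell_{\theta'}$ lie in a $q$-dimensional space $V$ of functions on which each $\|\cdot\|_\theta$ is a norm. For some $\kappa\ge1$, all $\theta,\theta'\in\Omega$ and all nonzero $f\in V$:

(a) The set $\{\ell_{\theta''}-\ell_\theta:\theta''\in\Omega\}$ is closed in $V$.

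(b) For each $s\in[0,1]$ there is $\theta''$ with $\ell_{\theta''}\ge(1-s)\ell_\theta+s\ell_{\theta'}$ pointwise.

(c) $E_\theta\exp\big(|f|/(\kappa\|f\|_\theta)\big)\le2$.

(d) $P_\theta(|f|\le\eta)\le\kappa\sqrt\eta\,\ln\big(1/P_\theta(|f|>1)\big)$ for $0<\eta\le1$.

These are conditions on the family and do not restrict the true parameters. Condition (b) holds whenever the log-density is concave in some parametrization.

The oracle labels are $z_n^o=\arg\max_k\ell_k(x_n)$. Their error rate is $\epsilon=N^{-1}\sum_nP(z_n^o\ne z_n)$.

**Assumption 2.** As $N\to\infty$, the numbers $K\ge2$, $\kappa$ and $\beta$ are fixed, and

$$\min_kN_k\ge N/\beta,\qquad q\ln^3N=o(N),\qquad \epsilon\to0.$$

The sample space, the family and the true parameters may all change with $N$.

Put $\bar\epsilon=\max(\epsilon,1/N)$ and $L=\ln(1/\bar\epsilon)$. Then $L\to\infty$ and $L\le\ln N$.

**Definition 2** (oracle equivalence). A labelling is *oracle equivalent* if, after a permutation of the cluster names, it differs from $z^o$ in $o_P(N\bar\epsilon)$ positions. For a collection of labellings we require this uniformly.

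If $N\epsilon\to\infty$, such a labelling has $(1+o_P(1))N\epsilon$ errors, by Chebyshev's inequality. If $N\epsilon$ is bounded, it equals $z^o$ with probability tending to one.

Tiny clusters can make (1) unbounded. So we fix $0<\alpha\le1/(4\beta)$ and call a labelling *admissible* if every cluster has at least $\alpha N$ members. Below, $c$ and $C$ are positive constants depending only on $K,\kappa,\beta,\alpha$, and "whp" means with probability tending to one.

We record some consequences of the assumptions. By (c), $E_\theta f^4\le C\|f\|_\theta^4$. The Paley–Zygmund inequality, followed by (d) applied to $2f/\|f\|_\theta$, gives

$$P_\theta\big(|f|>\tfrac12\|f\|_\theta\big)\ge c,\qquad P_\theta\big(|f|\le\eta\|f\|_\theta\big)\le C\sqrt\eta\quad(\eta>0).\tag{2}$$

Put $\phi(y)=\min(y,y^2)$. For $f=\ell_\theta-\ell_k$ we have $E_ke^f=1$. Since $e^y-1-y\ge\phi(|y|)/3$, (2) gives

$$\mathrm{KL}(P_k\|P_\theta)=-E_kf=E_k(e^f-1-f)\ge c\,\phi(\|f\|_k).\tag{3}$$

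For $j\ne k$ let $\omega_{jk}=\int\min(p_j,p_k)$. The error probabilities of any rule under $P_j$ and $P_k$ sum to at least $\omega_{jk}$. Also $P_k(\ell_j\ge\ell_k)\le\omega_{jk}$. Hence

$$\max_{j\ne k}\omega_{jk}\le\beta\epsilon,\qquad \epsilon\le\sum_{j\ne k}\omega_{jk}.\tag{4}$$

The Bretagnolle–Huber inequality $\omega_{jk}\ge\frac12e^{-\mathrm{KL}(P_k\|P_j)}$ then yields

$$\|\ell_j-\ell_k\|_k\ge \mathrm{KL}(P_k\|P_j)\to\infty.\tag{5}$$

### C. k-Bregman

**Proposition 1.** *Let $p(x;\theta)=e^{\theta^\top x-\psi(\theta)}p_0(x)$ be Lebesgue densities on an open convex subset of $\mathbb R^d$, with $p_0$ positive and log-concave. Let $\Omega$ be the natural parameter space, assumed open. Then Assumption 1 holds with $q=d+1$ and an absolute constant $\kappa$.*

*Proof.* See Appendix A. ∎

This covers k-means and Itakura–Saito clustering. Gaussian clusters with arbitrary means and covariances are a special case of Section IV.

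## III. k-MLE Convergence to the Oracle

We first study the fits that would be made if the true labels were known. We then bound the gain from relabelling near these fits, and deduce that the algorithm contracts towards them. Finally we show that every admissible point of high likelihood lies in the region of contraction. Assumptions 1 and 2 hold throughout.

### A. Supervised Fits

Let $b_k(x)\in\mathbb R^q$ list an orthonormal basis of $(V,\|\cdot\|_k)$. Call a finite list of points *$r$-typical for $P_k$* if the average of $b_k$ over the list is within $r$ of $E_kb_k$. Equivalently, the average of each $f\in V$ is within $r\|f\|_k$ of $E_kf$.

**Lemma 2.** *Suppose a list is $r$-typical for $P_k$, with $r$ below a small constant. Then it has a unique maximum likelihood log-density $\hat\ell$, and $\|\hat\ell-\ell_k\|_k\le Cr$. For every $\theta$, the average of $\ell_\theta-\hat\ell$ over the list is at most $-c\,\phi(\|\ell_\theta-\hat\ell\|_k)$.*

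*Proof.* See Appendix B. ∎

The main difficulty is that a function which is small on class $j$ can be enormous on another class. We therefore measure it against the amount by which $\ell_j$ loses there. For $v\in V$ and $\zeta>0$ define

$$d_{nj}=(\ell_{z_n}-\ell_j)_+(x_n),\qquad h^\zeta_{nj}(v)=\big(|v(x_n)|/\zeta-1-d_{nj}\big)_+.\tag{6}$$

**Lemma 3.** *If $0<\kappa\|v\|_j\le\zeta$, then for every $n$ the variable $h=h_{nj}^\zeta(v)$ satisfies*

$$E[e^h;\,h>0]\le2\exp\big(-\zeta/(\kappa\|v\|_j)\big).$$

*Proof.* For each $k$ we have $p_ke^{-(\ell_k-\ell_j)_+}=\min(p_k,p_j)\le p_j$. So the left side is at most $E_j[e^{|v|/\zeta-1};|v|>\zeta]$. With $s=\zeta/(\kappa\|v\|_j)\ge1$, this is at most $E_je^{s(|v|/\zeta-1)}\le2e^{-s}$, by (c). ∎

Fix a sequence $r$ with $q/N\ll r^2\ll1/\ln^2N$. Let $\hat\ell_k$ be the log-density fitted to class $k$, and let $\hat\Theta$ collect the corresponding parameters.

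**Lemma 4.** *For each fixed $\zeta>0$ the following hold whp.*

1. *Each class is $r$-typical for its own law.*
2. *$|b_{z_n}(x_n)|^2\le\Gamma:=9\kappa^2q\ln^2N$ for all $n$.*
3. *$|\hat\ell_j-\ell_j|(x_n)\le\zeta(1+d_{nj})$ for all $n,j$.*

*Proof.* See Appendix C. ∎

We describe $\Theta$ by $u=(u_1,\dots,u_K)\in V^K$, where $u_k=\ell_{\theta_k}-\hat\ell_k$, and put $|u|^2=\sum_k\|u_k\|_k^2$. By Lemmas 2 and 4 there is a constant $\gamma\in(0,1]$ such that whp, for all $\Theta$,

$$\mathcal L(z,\Theta)-\mathcal L(z,\hat\Theta)\le-10\gamma N\phi(|u|).\tag{7}$$

### B. The Gain from Relabelling

We need Lemma 3 uniformly in $v$. A covering argument would add a term of order $q$, which is too large when the oracle makes few errors. For convex functions this cost can be made to vanish at the centre.

**Lemma 5.** *Let $h_1,\dots,h_N$ be independent random nonnegative convex functions on a $q$-dimensional Euclidean space. Suppose $Ee^{h_n(v)}\le1+\delta$ whenever $\|v\|=\lambda$. Then there is a random variable $\Xi\ge0$ with $Ee^\Xi\le e^{N\delta}$ such that*

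$$\sum_nh_n(v)\le\Xi+q\|v\|^2/\lambda^2\qquad\text{for all }\|v\|\le\lambda/2.$$

*Proof.* Rescale so that $\lambda=1$. Put $h=\sum_nh_n$, let $\xi$ be uniform on the unit sphere, and set $\Xi=\ln E_\xi e^{h(\xi)}$. Independence gives $Ee^\Xi\le(1+\delta)^N$. If $w$ is a subgradient of $h$ at $v$, then

$$\Xi\ge h(v)-\|w\|\|v\|+\Lambda_q(\|w\|),\qquad\Lambda_q(s)=\ln E_\xi e^{s\xi_1}.$$

Here $\Lambda_q'=\mathrm I_{q/2}/\mathrm I_{q/2-1}$ is a ratio of modified Bessel functions. Their three-term recurrence gives $1/\Lambda_q'(s)=q/s+\Lambda_{q+2}'(s)\le q/s+1$. Thus $\Lambda_q'(s)\ge\min(s/(2q),1/2)$. For $\|v\|\le1/2$ it follows that

$$h(v)-\Xi\le\int_0^\infty\big(\|v\|-\Lambda_q'(s)\big)_+\,ds\le q\|v\|^2.\qquad∎$$

For $\kappa\lambda\le\zeta$, Lemmas 3 and 5 give

$$\sum_nh_{nj}^\zeta(v)\le\Xi_j(\zeta,\lambda)+q\|v\|_j^2/\lambda^2\qquad(\|v\|_j\le\lambda/2).\tag{8}$$

The mean of $\Xi_j(\zeta,\lambda)$ is at most $2Ne^{-\zeta/(\kappa\lambda)}$. The probability that $\Xi_j(\zeta,\lambda)$ exceeds this bound by $\ln N$ is at most $1/N$.

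For any $u\in V^K$ put $R^\zeta(u)=\sum_{n,j}h_{nj}^\zeta(u_j)$. The choice $\lambda=\lambda_\zeta:=\zeta/(2\kappa L)$ gives

$$R^\zeta(u)\le\Xi^\zeta+q|u|^2/\lambda_\zeta^2\quad(|u|\le\lambda_\zeta/2),\qquad E\,\Xi^\zeta\le2KN\bar\epsilon^2.\tag{9}$$

Write $g_j=\hat\ell_j+u_j$. By (6) and Lemma 4, whp, for all $u,n,j$,

$$|g_j-\ell_j|(x_n)\le\zeta\big(2+2d_{nj}+h_{nj}^\zeta(u_j)\big).\tag{10}$$

The gain from replacing the true labels by the best labels at $u$ is

$$H(u)=\sum_n\max_j\,(g_j-g_{z_n})(x_n)\ge0.$$

**Lemma 6.** *There are a constant $\rho_0\in(0,1]$ and a random variable $\Psi\ge1$ with $E\Psi\le CN\bar\epsilon L$ such that whp*

$$H(u)\le\Psi+\gamma N|u|^2\qquad\text{for all }u\in V^K\text{ with }|u|\le\rho_0.$$

*Proof.* See Appendix D. ∎

### C. Convergence from a Nearby Start

Put $\sigma_*^2=\Psi/(\gamma N)$. Then $\sigma_*^2\ge1/N$ and $\sigma_*^2=O_P(\bar\epsilon L)$. We first show that all parameters within $\sigma_*$ of the supervised fit give essentially the oracle's labels. Offsets are included for use in Section III-E.

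**Proposition 7.** *Let $a_k\in[-\ln\beta,0]$ be deterministic and let $\hat a_k=a_k+o_P(1)$. Uniformly over $|u|\le\sigma_*$, the labels $\arg\max_k(g_k(x_n)+\hat a_k)$ and $\arg\max_k(\ell_k(x_n)+a_k)$ differ for $o_P(N\bar\epsilon)$ values of $n$.*

*Proof.* Fix a small $\zeta>0$. Since $\bar\epsilon L^3\to0$, whp $\sigma_*\le\lambda_\zeta/2$. So by (9) and Assumption 2,

$$\sup_{|u|\le\sigma_*}R^\zeta(u)=O_P\big(N\bar\epsilon^2+qL^3\bar\epsilon\big)=o_P(N\bar\epsilon).$$

All but $R^\zeta(u)$ indices $n$ have $h_{nj}^\zeta(u_j)\le1$ for every $j$. Take such an $n$ at which the first rule chooses $j$ and the second chooses $i\ne j$. Put

$$\Delta=(\ell_i+a_i-\ell_j-a_j)(x_n)\ge0.$$

Then $d_{ni}\le\ln\beta$ and $d_{nj}\le\Delta+\ln\beta$. Whp $\max_k|\hat a_k-a_k|\le\zeta$, so (10) gives

$$0\le(g_j+\hat a_j-g_i-\hat a_i)(x_n)\le-\Delta+\zeta(8+4\ln\beta+2\Delta).$$

Hence $\Delta\le C\zeta$. That is, $x_n$ is a near-tie of the second rule, an event which does not involve $u$.

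Where the second rule chooses $i$ we have $p_{z_n}\le\beta p_i$. With $f=\ell_i+a_i-\ell_j-a_j$, (4) gives $P_i(|f|\le1)\le e\beta\omega_{ij}\le C\epsilon$. By (d), $P_i(|f|\le C\zeta)\le C\sqrt\zeta\,\epsilon$. So the expected number of near-ties is at most $C\sqrt\zeta N\epsilon$, where $C$ does not depend on $\zeta$. Since $\zeta$ is arbitrary, the result follows. ∎

Put $\rho=\rho_0/(4\sqrt K)$. Call $\Theta$ *close* if, after a permutation, $\max_k\|\ell_{\theta_k}-\ell_k\|_k\le\rho$. By (3), a small constant Kullback–Leibler divergence suffices. Let $J=\lceil\log_2N\rceil+1$.

**Theorem 8.** *Whp, from every close start, all k-MLE iterates exist and $|u^{(i)}|\le\sigma_*$ for $i\ge J-1$. The labellings $\tau^{(i)}$, taken over all close starts and all $i\ge J$, are oracle equivalent.*

*Proof.* Whp $\sigma_*\le\rho_0/2$, and every close start has $|u|\le\rho_0/2$. Take any iterate with $|u|\le\rho_0/2$. Put $\sigma=\max(|u|,\sigma_*)$ and let $\tau$ come from the $\tau$-step at $u$. Define the linear functional

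$$G(v)=\sum_n(v_{\tau_n}-v_{z_n})(x_n).$$

Since $\tau$ attains the maxima in $H(u)$, we have $H(u+v)\ge H(u)+G(v)\ge G(v)$. For $|v|=\sigma$, Lemma 6 gives $G(v)\le\Psi+4\gamma N\sigma^2\le5\gamma N\sigma^2$. By linearity, $G(v)\le5\gamma N\sigma|v|$ for all $v$.

Let $\Theta^+$, described by $u^+$, satisfy $\mathcal L(\tau,\Theta^+)\ge\mathcal L(\tau,\hat\Theta)$. Then by (7),

$$0\le\mathcal L(z,\Theta^+)-\mathcal L(z,\hat\Theta)+G(u^+)\le-10\gamma N\phi(|u^+|)+5\gamma N\sigma|u^+|.$$

Thus $|u^+|\le\sigma/2$. By (a) the set of such $u^+$ is compact, so the $\Theta$-step has a solution. Every solution obeys

$$|u^+|\le\tfrac12\max(|u|,\sigma_*).$$

Now iterate, use $\sigma_*\ge N^{-1/2}$, and apply Proposition 7 with zero offsets. ∎

### D. Global Maxima and Restarts

**Proposition 9.** *There is a constant $\eta>0$ such that whp the following holds. If $\tau$ is admissible and $\mathcal L(\tau,\Theta)\ge\mathcal L^*-\eta N$, then $\Theta$ is close.*

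*Proof.* See Appendix E. ∎

**Definition 3** (restarted k-MLE). Run $J$ iterations from each of several starts. Discard a run if a required MLE does not exist or if its last labelling is not admissible. Take the remaining run of largest likelihood and continue it for $J$ more iterations.

Our main result follows.

**Theorem 10.** *Under Assumptions 1 and 2:*

1. *Whp the classification likelihood has a global maximum over admissible labellings and all $\Theta$. The labellings of all such maxima are oracle equivalent.*
2. *If whp at least one start is close, the output of restarted k-MLE is oracle equivalent.*
3. *There are constants $C_0,C$ for which this holds with $\lceil e^{Cq}\ln N\rceil$ independent random starts. Each start fits each cluster to $C_0q$ data vectors drawn uniformly with replacement.*

*Proof.* 1) The pair $(z,\hat\Theta)$ is admissible and has likelihood at least $\mathcal L^*$. By Proposition 9, every admissible pair that is at least as good has close parameters. So by (a) a maximum $(\tau,\Theta)$ exists. After a permutation, (7) and Lemma 6 give

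$$0\le\mathcal L(\tau,\Theta)-\mathcal L(z,\hat\Theta)\le H(u)-10\gamma N|u|^2\le\Psi-9\gamma N|u|^2.\tag{11}$$

Hence $|u|\le\sigma_*$. By Proposition 7, any $\tau$-step at $\Theta$ makes $o_P(N)$ errors, so whp it is admissible. Therefore $\tau$ attains the unconstrained maximum of $\mathcal L(\cdot,\Theta)$, and Proposition 7 applies to it.

2) By Theorem 8, a run from a close start ends whp with an admissible labelling. Its likelihood is at least $\mathcal L(z,\Theta^{(J-1)})$. This equals $\mathcal L^*+o_P(N)$, because the classes are $r$-typical and each log-density of $\Theta^{(J-1)}$ is within $\sigma_*+Cr$ of the true one. The winning run is at least as good, so it ends at a close point by Proposition 9. Apply Theorem 8 to its continuation.

3) We have $E_k|b_k|^2=q$ and $E_k|b_k|^4\le Cq^2$. So whp the average of $|b_k|^2$ over class $k$ is at most $2q$. Condition on such data, with $r$-typical classes.

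With probability at least $\beta^{-KC_0q}$, the $k$th batch lies in $I_k$ for every $k$. Given this, the mean square distance between the batch average of $b_k$ and $E_kb_k$ is at most $r^2+2/C_0$. For large $C_0$, Markov's inequality and Lemma 2 show that the start is then close with probability at least $1/2$. So each start is close with probability at least $e^{-Cq}$. ∎

*Remark.* The dimension condition is sharp up to logarithmic factors. For the clusters $\mathcal N(\pm\mu,I_d)$, the oracle's threshold for exact recovery is $|\mu|^2=2\ln N$. With $\mu$ unknown, the minimax threshold is $(1+\sqrt{1+2d/(N\ln N)})\ln N$ [18]. So no method matches the oracle when $d\ge N\ln N$.

*Remark.* For fixed $q$, part 3 uses $O(\ln^2N)$ iterations in total. For growing $q$ the number of starts is exponential. There is evidence that, at this sample size, no polynomial-time method handles all Gaussian mixtures [19].

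### E. Bayes Optimality

The oracle ignores the class proportions. One more label step takes account of them.

**Corollary 11.** *Let the true labels be i.i.d. with probabilities $\pi_k\ge2/\beta$. Suppose that Assumption 1 holds and that $q\ln^3N=o(N)$. Let the Bayes rule $\arg\max_k(\ell_k+\ln\pi_k)$ make $M_B$ errors, with $EM_B=o(N)$.*

*Take any output of Theorem 10, with cluster sizes $\hat N_k$, and relabel by $\arg\max_k(\ell_{\theta_k}+\ln\hat N_k)$. Up to a permutation, the result differs from the Bayes labels in $o_P(\max(EM_B,1))$ positions.*

*Conversely, let $M$ be the error count of any method, minimized over permutations. Then $P(M\le y)\le P(M_B\le y)+o(1)$ uniformly in $y$.*

*Proof.* The argument for (4) gives $\omega_{jk}\le\beta EM_B/N$, and so $\epsilon\le C\,EM_B/N$. Condition on the labels and use Proposition 7 with $a_k=\ln\pi_k$ and $\hat a_k=\ln(\hat N_k/N)$.

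For the converse, the labels are independent given the data, and each Bayes label is the one most likely to be right. So the error count of any data-based labelling is stochastically at least $M_B$. Apply this to the method's output, permuted to agree best with the Bayes labels. When $M$ and $M_B$ are both at most $N/(4\beta)$, that permutation is the one attaining $M$. Finally, $M_B\le N/(4\beta)$ whp. ∎

## IV. Optimal Clustering of Time Series with k-VARs

### A. k-VARs Convergence

Each data vector is now a series $x=(Y_1,\dots,Y_T)$ with $Y_t\in\mathbb R^m$ and $T>p$. Here $p$ is any upper bound on the VAR orders. With $X_t=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$, the model is

$$Y_t=AX_t+e_t,\qquad e_t\sim\mathcal N(0,\Sigma),\qquad t=p+1,\dots,T.$$

Each $e_t$ is independent of the past. The matrices $A$ and $\Sigma\succ0$ are arbitrary. We allow two models for the initial block $(Y_1,\dots,Y_p)$.

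- *Common start.* The block is fixed, or has the same Gaussian law in every class. Then k-MLE is exactly the k-VARs algorithm of [1].
- *Free start.* The block has an arbitrary nondegenerate Gaussian law, which is part of $\theta$. The $\Theta$-step also computes its sample mean and covariance, and the $\tau$-step includes its log-density. This covers stationary series, whose initial values carry information about the label.

The case $p=0$, $T=1$ is the general Gaussian mixture.

**Theorem 12.** *In both models, Assumption 1 holds with an absolute constant $\kappa$ and $q=O(m^2(p+1)^2)$. Suppose that $K$ is fixed, the class proportions are bounded below, $\epsilon\to0$ and*

$$m^2(p+1)^2\ln^3N=o(N).$$

*Then Theorems 8 and 10 and Corollary 11 apply to k-VARs. No condition is placed on $T$, on the roots or on the noise covariances.*

*Proof.* See Appendix F. ∎

### B. k-VARs Computation

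For long stationary series, a few starts suffice even when $m$ grows.

**Assumption 3.** The start is free, $p$ is fixed and $m+\ln N=o(T)$. The true series are stationary. Their spectral densities satisfy $F_k(\omega)\preceq\kappa_1F_k(\omega')$ for all frequencies $\omega,\omega'$ and a fixed $\kappa_1$.

This condition is affine invariant and does not compare different classes. Constants in this subsection may depend on $p$ and $\kappa_1$.

Put $T'=T-p$ and $Z_t=(X_t^\top,Y_t^\top)^\top$. For series $n$ let

$$S_n=\frac1{T'}\sum_{t>p}Z_tZ_t^\top,\qquad S_n^0=X_{p+1}X_{p+1}^\top,$$

and let $S_n^X$ be the $X$-block of $S_n$.

**Algorithm 1** (seed for one cluster, with radius $\varrho$).

1. Draw $n_1,n_2$ independently and uniformly. Let $\mathcal S=\{n:\frac14S_{n_1}\preceq S_n\preceq4S_{n_1}\}$.
2. For $n\in\mathcal S$ form the vector $\mathbf y_n=\Phi(S_n,S_n^0)$, where
$$\Phi(S,S^0)=\mathrm{vec}\Big(\sqrt{T'}\,S_{n_1}^{-1/2}SS_{n_1}^{-1/2},\ (S_{n_1}^X)^{-1/2}S^0(S_{n_1}^X)^{-1/2}\Big).$$
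3. Let $\Pi$ project onto the $K$ leading left singular vectors of $\mathbf Y=[\mathbf y_n]_{n\in\mathcal S}$.
4. Return the MLE from the series in $\mathcal S'=\{n\in\mathcal S:|\Pi(\mathbf y_n-\mathbf y_{n_2})|\le\varrho\}$.

A start consists of $K$ independent seeds. It is discarded if any step is undefined.

**Theorem 13.** *Suppose Assumptions 2 and 3 hold and $\varrho$ is a sufficiently large constant. Then restarted k-VARs with $\lceil\ln N\rceil$ such starts is oracle equivalent. It runs in time polynomial in $N$, $m$ and $T$.*

*Proof.* See Appendix G. ∎

*Remark.* The radius need not be known. By part 2 of Theorem 10, one may try every power of two up to $N$.

### C. Model Selection for k-VARs

For $K'\le1/\alpha$, let $\mathcal L_{K'}$ be the supremum of (1) over all parameters and all admissible labellings with $K'$ clusters. The BIC of [1] charges $O(m^2(p+1)\ln(NT))$ for an extra cluster. Splitting a true class gains order $N$.

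**Proposition 14.** *Suppose Assumptions 1 and 2 hold.*

1. *Whp $K$ is the unique maximizer of $\mathcal L_{K'}-2N(K')^2$.*
2. *For k-VARs, whp $\mathcal L_{K+1}\ge\mathcal L_K+cN$. So if $m^2(p+1)\ln(NT)=o(N)$, the BIC computed from these likelihoods prefers $K+1$ to $K$ whp.*

*Proof.* See Appendix H. ∎

## V. Conclusion

We have shown that, as soon as consistent clustering is possible, k-MLE gives essentially the labels of a classifier that knows the true densities. The sample size needed is nearly linear in the dimension of the sufficient statistics, and no bound on the parameters is required. For k-VARs this includes unit and explosive roots. Suitable random restarts reach this solution, in polynomial time when the dimension is fixed or Assumption 3 holds.

The results assume a correctly specified model and a fixed number of classes of comparable size. We have not obtained a polynomial-time start for unrestricted VARs of growing dimension.

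## Appendix: Proofs

### A. Proof of Proposition 1

We use the comparison lemma of [17, §2], in the log-concave form indicated at the end of [17, §1]. If $P$ is log-concave and $f$ is a polynomial of degree at most 2, then

$$P(|f|\ge16\lambda^2y)\le P(|f|\ge y)^\lambda\qquad(y>0,\ \lambda\ge1).$$

With $\kappa\ge4$, (d) is immediate if $f$ is constant or $\eta\ge1/16$. Otherwise take $y=\eta$ and $\lambda=1/(4\sqrt\eta)$. The level sets of $f$ are null, so $P(|f|>1)\le\exp(-\lambda P(|f|\le\eta))$. This is (d).

Now let $V$ be the affine functions. Each $P_\theta$ is log-concave, so (d) holds. Each $f\in V$ is a log-concave random variable, and (c) is the standard exponential tail bound for such variables. Convexity of $\psi$ gives (b). If $(\theta_i,\psi(\theta_i))$ converges, Fatou's lemma puts the limit of $\theta_i$ in $\Omega$, where $\psi$ is continuous. This gives (a). ∎

### B. Proof of Lemma 2

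All norms are $\|\cdot\|_k$. By (3), the average of $f=\ell_\theta-\ell_k$ is at most $-c\phi(\|f\|)+r\|f\|$. For small $r$ this is negative once $\|f\|>Cr$. So by (a) a maximizer $\hat\ell$ exists, and $g=\hat\ell-\ell_k$ has $\|g\|\le Cr$. We may assume $\|g\|\le c_1:=1/(6\kappa)$.

Take $u=\ell_\theta-\hat\ell\ne0$. Put $s=\min(1/2,c_1/\|u\|)$ and $v=su$. By (b), $\hat\ell+v+w$ is a log-density of the family for some $w\in V$ with $w\ge0$.

Let $\hat E$ denote expectation under $e^{\hat\ell}$. Then $\hat Ee^{v+w}=1$, and $\hat Ee^{2v}\le1$ by Jensen's inequality. Therefore

$$\hat E\,e^v(e^w-1)=1-\hat Ee^v\ge\tfrac12\hat E(e^v-1)^2\ge c\|v\|^2.\tag{12}$$

For the last step, (2) and Chebyshev's inequality show that $\{|v|>\|v\|/2,\ g\ge-1\}$ has $P_k$-probability at least $c$ when $r$ is small.

If $\|w\|\le c_1$, then by Cauchy–Schwarz and (c) the left side of (12) is at most $E_k[we^{g+v+w}]\le\sqrt2\|w\|$. So $\|w\|\ge c\|v\|^2$. This bound also holds if $\|w\|>c_1$.

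As $w\ge0$, (2) gives $E_kw\ge c\|w\|$. For small $r$ the list average of $w$ is therefore at least $c\|v\|^2$. By maximality of $\hat\ell$, the list average of $v+w$ is at most zero. So the list average of $u$ is at most $-cs\|u\|^2\le-c\phi(\|u\|)$. This also proves uniqueness. ∎

### C. Proof of Lemma 4

The class average of $b_k$ has mean square distance at most $q/N_k$ from $E_kb_k$. This gives part 1. By (c), each coordinate of $b_k$ exceeds $3\kappa\ln N$ in modulus with $P_k$-probability at most $2N^{-3}$. A union bound gives part 2.

On these events, deleting one point of class $j$ moves the class average of $b_j$ by at most $2\sqrt\Gamma/(N_j-1)\le r$. Let $\hat\ell_j^{(n)}$ be the fit to $I_j\setminus\{n\}$, a list which is $2r$-typical. If $n\notin I_j$, this fit is $\hat\ell_j$.

If $n\in I_j$, put $u=\hat\ell_j-\hat\ell_j^{(n)}$. The sum of $u$ over $I_j$ is nonnegative. By Lemma 2, its sum over $I_j\setminus\{n\}$ is at most $-cN\|u\|_j^2$. So

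$$cN\|u\|_j^2\le u(x_n)\le\sqrt\Gamma\,\|u\|_j,$$

and hence $0\le u(x_n)\le C\Gamma/N\to0$.

Finally put $v=\hat\ell_j^{(n)}-\ell_j$ if $I_j\setminus\{n\}$ is $2r$-typical, and $v=0$ otherwise. Then $v$ is independent of $x_n$, and $\|v\|_j\le Cr=o(1/\ln N)$. By Lemma 3, $|v(x_n)|>\frac\zeta2(1+d_{nj})$ has probability $o(1/N)$. A union bound over $n$ and $j$ gives part 3. ∎

### D. Proof of Lemma 6

Take $\zeta=1/8$. Let $k=z_n$, $j\ne k$ and $y=(\ell_j-\ell_k)(x_n)$. By (10),

$$(g_j-g_k)(x_n)\le y+\tfrac12+\tfrac14(-y)_++h_{nj}^\zeta(u_j)+h_{nk}^\zeta(u_k).$$

The first three terms sum to at most $(y+1)_+$. Therefore

$$H(u)\le W+R^\zeta(u),\qquad W=\sum_n\sum_{j\ne z_n}(\ell_j-\ell_{z_n}+1)_+(x_n).$$

For $s\ge0$ we have $P_k(\ell_j-\ell_k+1>s)\le\min(e\omega_{jk},e^{1-s})$. Integrating over $s$ and using (4) gives $EW\le CN\bar\epsilon L$. Set $\Psi=1+W+\Xi^\zeta$.

For $|u|\le\lambda_\zeta/2$ the claim follows from (9), since $qL^2=o(N)$.

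For larger $u$, apply (8) at the $O(\ln L)$ radii $\lambda=2^i\lambda_\zeta\le\zeta/\kappa$, $i\ge0$. Whp, at all of them, $\Xi_j(\zeta,\lambda)\le2Ne^{-\zeta/(\kappa\lambda)}+\ln N$. If $\lambda_\zeta/2<|u|\le\zeta/(4\kappa)$, one of these radii lies in $[2|u|,4|u|]$. So

$$R^\zeta(u)\le2KNe^{-\zeta/(4\kappa|u|)}+K\ln N+q.$$

The first term is at most $\gamma N|u|^2/2$ when $|u|$ is below a small constant $\rho_0$. The remaining terms are $o(N/L^2)$, while $|u|\ge c/L$. ∎

### E. Proof of Proposition 9

*Step 1: comparison of norms.* If $\|\ell_\theta-\ell_k\|_k\le D$ with $D\ge1$, then

$$e^{-CD}\|f\|_k\le\|f\|_\theta\le e^{CD}\|f\|_k\qquad(f\in V).\tag{13}$$

To see this, consider the events $\ell_\theta-\ell_k\ge-2D$, $|f|\le2\|f\|_k$ and $|f|\ge c\|f\|_k$. By Chebyshev's inequality and (2), each has $P_k$-probability at least $3/4$. So their intersection has $P_\theta$-probability at least $e^{-2D}/4$. This gives the lower bound. By (2) it also gives $e^{-2D}/4\le C(\|f\|_k/\|f\|_\theta)^{1/2}$, which is the upper bound.

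It follows that, for fixed $D$ and large $N$, no $\theta$ is within $D$ of two different classes $j,k$. Otherwise (13) would bound $\|\ell_j-\ell_k\|_k$, contrary to (5).

*Step 2: no parameter gains much.* For each fixed $y\ge0$, whp, for all $\theta$ and $k$,

$$\sum_n(\ell_\theta-\ell_{z_n}-y)_+(x_n)\le2Ne^{-y}+C(q+\ln N)\big(1+\|\ell_\theta-\ell_k\|_k\big).\tag{14}$$

Fix $k$ and an integer $D\ge1$. Among the log-densities within $D$ of $\ell_k$, take a maximal set that is $e^{-CD}/(2\kappa)$-separated in $\|\cdot\|_k$. It has at most $e^{C'qD}$ elements. By (13), each log-density in this ball is $\ell_{\theta'}+v$, with $\ell_{\theta'}$ in the set and $\|v\|_{\theta'}\le1/(2\kappa)$.

Apply Lemma 5 in the norm $\|\cdot\|_{\theta'}$, with $\lambda=1/\kappa$ and $h_n(v)=(\ell_{\theta'}+v-\ell_{z_n}-y)_+(x_n)$. Its hypothesis holds because

$$Ee^{h_n(v)}\le1+e^{-y}E_{\theta'}e^v\le1+2e^{-y}.$$

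The resulting $\Xi$ exceeds $2Ne^{-y}+C'qD+D\ln N$ with probability at most $e^{-C'qD}N^{-D}$. A union bound over $\theta'$, $k$ and $D$ proves (14).

*Step 3: each cluster belongs to one class.* We allow any fixed number $K'$ of clusters. Fix $C_1>0$ and $0<\delta\le\alpha/\max(K,K')$. Call $(j,k)$ *heavy* if cluster $j$ contains at least $\delta N$ members of class $k$. For an admissible labelling, every cluster and every class occurs in a heavy pair.

The sets $\{|f|\le1\}$, $f\in V$, have VC dimension $O(q)$. So their frequencies in each class are uniformly within $O_P(\sqrt{q/N})$ of their probabilities [20]. With (2), this gives $c_\delta>0$ such that whp

$$\sum_{n\in I}|f(x_n)|\ge c_\delta N\|f\|_k\quad\text{for all }f\in V\text{ and }I\subset I_k\text{ with }|I|\ge\delta N.\tag{15}$$

Take an admissible pair with $\mathcal L(\tau,\Theta)\ge\mathcal L^*-C_1N$. Put $F_n=(\ell_{\theta_{\tau_n}}-\ell_{z_n})(x_n)$. Let $D_*$ be the largest value of $\|\ell_{\theta_j}-\ell_k\|_k$ over heavy pairs. By (15), and by (14) with $y=0$,

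$$c_\delta ND_*\le\sum_n|F_n|=2\sum_n(F_n)_+-\sum_nF_n\le(4K'+C_1)N+o(N)(1+D_*).$$

So $D_*$ is bounded, uniformly over all such pairs. By Step 1, each cluster is then heavy for exactly one class.

*Step 4: the parameters are close.* Take $K'=K$, $C_1=1$ and $\delta=\alpha/K$. By Step 3 the heavy pairs form a bijection, which we take to be the identity. The functions $f_k=\ell_{\theta_k}-\ell_k$ then satisfy $\|f_k\|_k\le D_0$ for a constant $D_0$.

For any smaller fixed $\delta$, Step 3 shows that no further pair is heavy. So whp the set $I=\{n:\tau_n\ne z_n\}$ has at most $K^2\delta N$ elements. Now

$$\mathcal L(\tau,\Theta)-\mathcal L^*=\sum_nf_{z_n}(x_n)+\sum_{n\in I}\big(F_n-f_{z_n}(x_n)\big).\tag{16}$$

By (3) and typicality, the first sum is at most $-cN\max_k\phi(\|f_k\|_k)+o(N)$.

For the second sum, fix $y\ge2\kappa D_0$. By (14),

$$\sum_{n\in I}F_n\le y|I|+2KNe^{-y}+o(N).$$

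For $n\in I_k$ we have $|f_k(x_n)|\le y(1+h_{nk}^y(f_k))$. So (8), with $\zeta=y$ and $\lambda=2D_0$, gives whp

$$\sum_{n\in I}|f_{z_n}(x_n)|\le y|I|+2KNy\,e^{-y/(2\kappa D_0)}+o(N).$$

Given $\eta\in(0,1)$, choose $y$ large and then $\delta$ small, so that the second sum in (16) is at most $\eta N$. If the left side of (16) is at least $-\eta N$, then $\max_k\phi(\|f_k\|_k)\le C\eta$. For small $\eta$ this makes $\Theta$ close. ∎

### F. Proof of Theorem 12

Let $V$ be spanned by the entries of $\sum_tZ_tZ_t^\top$ and $X_{p+1}X_{p+1}^\top$, where $Z_t=(X_t^\top,Y_t^\top)^\top$. It contains the constants and all log-likelihood ratios, and it has the stated dimension. For a common start, we absorb the law of the initial block into the reference measure and restrict that block to its affine support.

Every $P_\theta$ is Gaussian and every $f\in V$ is a polynomial of degree at most 2. So (d) follows from Appendix A. Gaussian hypercontractivity [21] gives $(E_\theta|f|^i)^{1/i}\le i\|f\|_\theta$ for integers $i\ge1$. Summing the exponential series gives (c) with $\kappa=2e$.

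For (b), use the parameters $\Lambda=\Sigma^{-1}$ and $B=\Sigma^{-1}A$. Up to a constant, the conditional log-density of $Y_t$ is

$$\tfrac12\ln\det\Lambda-\tfrac12Y_t^\top\Lambda Y_t+Y_t^\top BX_t-\tfrac12(BX_t)^\top\Lambda^{-1}(BX_t).$$

This is jointly concave in $(\Lambda,B)$. A free initial block has the same form, with $X_t$ replaced by 1.

For (a), suppose a sequence of log-densities converges. By Fatou's lemma, the limit of the joint log-densities is a quadratic with integrable exponential. Its Hessian is therefore negative definite, and the laws converge to a nondegenerate Gaussian law. Conditional means and covariances converge too. So the limiting conditional covariance of $Y_t$ is the same matrix $\Sigma\succ0$ for all $t>p$. The tuples of affine functions $(AX_t)_{t>p}$ form a finite-dimensional linear space, which is closed. So the limiting conditional means also have VAR form. ∎

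### G. Proof of Theorem 13

Let $M_k$ and $M_k^0$ be the means of $S_n$ and $S_n^0$ in class $k$. By stationarity, $M_k^0$ is the $X$-block of $M_k$.

*Step 1: moment bounds.* For symmetric $B$,

$$T'\,\mathrm{Var}_k\,\mathrm{tr}(BS)\le C\|M_k^{1/2}BM_k^{1/2}\|_F^2.\tag{17}$$

The same holds for $S^0$ and $M_k^0$, with 1 in place of $T'$. Also, whp,

$$\tfrac12M_{z_n}\preceq S_n\preceq2M_{z_n}\quad\text{for all }n.\tag{18}$$

Both claims are affine invariant, so we may take $E_kY_t=0$ and $\mathrm{Cov}_kY_t=I$. By Assumption 3, the eigenvalues of $\mathrm{Cov}_kx$ and of $M_k$ then lie in $[1/\kappa_1,\kappa_1]$.

Write $T'\mathrm{tr}(BS)=x^\top Qx+w^\top x+\text{const}$. Each $Y_t$ occurs in at most $p+1$ terms, so

$$\|Q\|\le C\|B\|,\qquad\|Q\|_F^2+|w|^2\le CT'\|B\|_F^2.$$

This gives (17). For a unit vector $v$, the Hanson–Wright inequality [20] and the Gaussian tail bound give $P(|v^\top(S-M_k)v|>c)\le4e^{-c'T'}$. A union bound over a net of size $e^{Cm}$ and over $n$ gives (18).

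We also need that whp

$$\sum_{n\in I_k}f(x_n)^2\le3N\|f\|_k^2\qquad\text{for all }k\text{ and }f\in V.\tag{19}$$

The matrices $b_k(x_n)b_k(x_n)^\top1\{|b_k(x_n)|^2\le\Gamma\}$, $n\in I_k$, have norm at most $\Gamma$ and mean at most $I$. By the matrix Chernoff bound [22], the norm of their sum exceeds $3N$ with probability at most $q(e/3)^{3N/\Gamma}\to0$. By Lemma 4 the truncation is whp inactive. This proves (19).

*Step 2: geometry.* Condition on data satisfying (18), (19) and Lemma 4, and suppose $n_1\in I_k$. Then $I_k\subset\mathcal S$. Every class $j$ meeting $\mathcal S$ has $M_j$ within a factor 8 of $S_{n_1}$. For these classes put $\mu_j=\Phi(M_j,M_j^0)$.

Let $\theta$ be the parameter fitted to moments $(\bar S,\bar S^0)$ that are within a constant factor of $(M_k,M_k^0)$. Two Gaussians with augmented second moment matrices $M$ and $M'$ have Kullback–Leibler divergence

$$\mathcal D(M,M')=\tfrac12\big[\mathrm{tr}(M'^{-1}M-I)-\ln\det(M'^{-1}M)\big].$$

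A conditional divergence is at most the joint one. So the chain rule and stationarity give

$$\mathrm{KL}(P_k\|P_\theta)\le T'\mathcal D(M_k,\bar S)+\mathcal D(M_k^0,\bar S^0)\le C|\Phi(\bar S,\bar S^0)-\mu_k|^2.\tag{20}$$

The last step uses $y-1-\ln y\le C(y-1)^2$ for $y\ge c$. The moments $(M_j,M_j^0)$ give $\theta=\theta_j^*$. Hence, by (5), $|\mu_j-\mu_k|\to\infty$ for $j\ne k$.

*Step 3: the pool.* Let $\mathbf M=[\mu_{z_n}]_{n\in\mathcal S}$. By (17), on class $j$ each unit linear functional of $\mathbf y_n-\mu_j$ equals $f(x_n)$ for some $f\in V$ with $E_jf=0$ and $\|f\|_j\le C$. So (19) and typicality give

$$\|\mathbf Y-\mathbf M\|\le C\sqrt N,\qquad\Big|\sum_{n\in I_k}(\mathbf y_n-\mu_k)\Big|\le CrN.\tag{21}$$

Since $\Pi\mathbf Y$ is a best rank-$K$ approximation of $\mathbf Y$, the matrix $\Pi\mathbf Y-\mathbf M$ has norm at most $2\|\mathbf Y-\mathbf M\|$. Its rank is at most $2K$. Hence

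$$\sum_{n\in\mathcal S}|\Pi\mathbf y_n-\mu_{z_n}|^2\le CN.\tag{22}$$

So all but $CN/\varrho^2$ members of $I_k$ satisfy $|\Pi\mathbf y_n-\mu_k|\le\varrho/2$. Suppose $n_2$ is one of them. Then $\mathcal S'$ contains them all.

Each $n\in\mathcal S'\setminus I_k$ has $|\Pi\mathbf y_n-\mu_k|\le3\varrho/2$, and so $|\Pi\mathbf y_n-\mu_{z_n}|\ge\frac12|\mu_{z_n}-\mu_k|$ for large $N$. By (22), $\sum_{\mathcal S'}|\mu_{z_n}-\mu_k|^2\le CN$. As the nonzero terms tend to infinity, both $|\mathcal S'\setminus I_k|$ and $\sum_{\mathcal S'}|\mu_{z_n}-\mu_k|$ are $o(N)$. By (21),

$$\Big|\sum_{n\in\mathcal S'}(\mathbf y_n-\mu_{z_n})\Big|\le CrN+C\sqrt{N\,|\mathcal S'\triangle I_k|}\le CN/\varrho+o(N).$$

Thus the average of $\mathbf y_n$ over $\mathcal S'$ is within $C/\varrho$ of $\mu_k$. For large $\varrho$ this puts the averaged moments within a factor 2 of $(M_k,M_k^0)$. Then (20) and (3) show that the seed is within $\rho$ of $\ell_k$.

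The required choice of $(n_1,n_2)$ has probability at least $1/(2\beta^2)$. So each start is close with probability at least $(2\beta^2)^{-K}$, and part 2 of Theorem 10 applies. The whole procedure uses $O(\ln N)$ singular value decompositions and $O(\ln^2N)$ k-VARs iterations. ∎

### H. Proof of Proposition 14

We have $\mathcal L_K\ge\mathcal L^*$. By (11) and typicality, $\mathcal L_K=\mathcal L^*+o_P(N)$.

1) Let $K'<K$. Then some cluster is heavy for two classes. So Step 3 of Appendix E gives $\mathcal L_{K'}\le\mathcal L^*-C_1N$ whp, for every fixed $C_1$. Take $C_1=2K^2$.

Let $K'>K$. The same step bounds $D_*$ for every admissible pair with likelihood at least $\mathcal L^*$. So (14) gives $\mathcal L_{K'}\le\mathcal L^*+(2K'+o(1))N$ whp. The extra penalty is $2N((K')^2-K^2)\ge(2K'+2)N$.

2) Obtain $\theta$ from $\theta_1^*$ by adding $\Sigma_1^{1/2}v/\sqrt{T'}$ to the intercept, where $v$ is a unit vector. Under $P_1$, the function $f=\ell_\theta-\ell_1$ has law $\mathcal N(-1/2,1)$.

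Starting from $(z,\Theta^*)$, move the members of class 1 with $f>0$ to a new cluster with parameter $\theta$. Since $1/4<P_1(f>0)<1/2$, the new labelling is admissible whp. The likelihood rises by $\sum_{n\in I_1}f_+(x_n)$, which is at least $cN$ whp. ∎
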